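# Testing ±1-Weight Halfspaces Nonadaptively with One-Sided Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matulef, O'Donnell, Rubinfeld and Servedio showed that $O(\sqrt n\cdot\mathrm{poly}(1/\epsilon))$ nonadaptive queries suffice to test, with two-sided error, whether $f:\{-1,1\}^n\to\{-1,1\}$ is a $\pm1$-weight halfspace. We show that this bound cannot be achieved with one-sided error: for every fixed $0<\epsilon<1/2$, the nonadaptive one-sided query complexity is $\Theta(n^{2/3})$. More generally, fix a finite set $W=-W$ of reals with a nonzero element, and consider the functions $\mathrm{sgn}(w\cdot x)$ with $w\in W^n$. For every sufficiently small fixed $\epsilon$, the nonadaptive one-sided query complexity of this class is $\Theta(n^{2/3})$ if $0\notin W$ and $\Theta(n/\log n)$ if $0\in W$. The upper bounds are polynomial in $1/\epsilon$. They bound the number of queries, not the running time.

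## 1 Introduction

A halfspace is a Boolean function that compares a weighted sum of its input bits with a threshold. An $\epsilon$-testing algorithm for a class of halfspaces queries an unknown function $f$. With probability at least $2/3$, it must accept if $f$ is in the class and reject if $f$ is $\epsilon$-far from the class under the uniform distribution. It has *one-sided error* if it accepts members of the class with probability 1. Such an algorithm can reject only when the answers it has seen prove that $f$ is outside the class.

The class of all halfspaces is testable with $\mathrm{poly}(1/\epsilon)$ queries [8]. Matulef, O'Donnell, Rubinfeld and Servedio [9] discovered that restricting the weights makes testing harder. For $\pm1$-*weight halfspaces*, the functions $\mathrm{sgn}(w\cdot x)$ with $w\in\{-1,1\}^n$, they proved a nonadaptive lower bound of $\Omega(\log n)$. They also gave a nonadaptive algorithm with $O(\sqrt n\cdot\mathrm{poly}(1/\epsilon))$ queries and two-sided error. Ron and Servedio [12] raised the nonadaptive lower bound to $n^{\Omega(1)}$ and gave an adaptive algorithm with $\mathrm{poly}(\log n,1/\epsilon)$ queries. Commenting on their work, Goldreich [5] asked what happens when the weights come from an arbitrary fixed set.

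In this work we determine the dependence on $n$ for nonadaptive algorithms with one-sided error. To our knowledge, the best previous bounds for $\pm1$ weights in this model were the lower bound of [12] and the $O(n/\epsilon)$ upper bound that comes from learning. Fix a finite set $W=-W$ of reals with a nonzero element, and call $\mathrm{sgn}(w\cdot x)$ a $W$-*weight halfspace* if $w\in W^n$. We prove the following.

1. **Lower Bounds.** If $0\notin W$, then for every fixed $\epsilon<1/2$ a nonadaptive one-sided $\epsilon$-tester for $W$-weight halfspaces needs $\Omega(n^{2/3})$ queries. If $0\in W$ and $\epsilon$ is below a constant depending on $W$, it needs $\Omega(n/\log n)$ queries.
2. **Upper Bounds.** There is a nonadaptive one-sided $\epsilon$-tester that makes $n^{2/3}\cdot\mathrm{poly}(1/\epsilon)$ queries if $0\notin W$, and $(n/\log n)\cdot\mathrm{poly}(1/\epsilon)$ queries if $0\in W$. We make no claim about its running time.

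Thus two-sided error is necessary for the $O(\sqrt n)$ nonadaptive bound of [9], although one-sided testing of $\pm1$-weight halfspaces remains polynomially cheaper than learning. It is remarked in [9] that the methods there give similar results for $\{-1,0,1\}$-weight halfspaces. In our model the two classes are polynomially far apart.

**Techniques.** The exponent $2/3$ comes from discrepancy. Given $q$ queries, most dictator functions $x_i$ can be imitated on those queries, with margin $\Omega(n/q)$, by real weights in $[-1,1]$. By Spencer's theorem [13], rounding these weights to $\pm1$ changes each value by only $O(\sqrt q)$. So a one-sided tester cannot reject a typical dictator until $\sqrt q$ reaches about $n/q$. When zero weights are allowed, a counting argument from coin weighing [4] removes the rounding error altogether.

The algorithm uses the same two quantities. If $f$ has a large degree-1 Fourier coefficient, then about $n/k$ queries find two points at distance at most $k$ with different values. Every consistent weight vector puts these points within $O(k)$ of its threshold. We also perturb the first point on about $k^2$ coordinates, using a set system of large discrepancy. If the weights there are nonzero, many of the perturbations must cross the threshold. When they fail to do so, we have a proof that $f$ is outside the class. The cost $n/k+k^2$ is smallest near $k=n^{1/3}$.

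To handle arbitrary $f$ we run this test at many scales and add two ingredients. One is an algorithmic form of Peres's noise sensitivity argument [10]. The other treats functions with small degree-1 coefficients. It builds on the fact, central to [8], that such a function is close to a balanced halfspace when its degree-1 Fourier weight is close to $2/\pi$.

## 2 Notation and Preliminaries

We rescale $W$ so that its smallest positive element is 1, and write $B$ for its largest element. Implicit constants may depend on $W$. We set $\mathrm{sgn}(0)=1$ and write $\mathcal H_W$ for the class of $W$-weight halfspaces on $n$ variables. Two functions are $\epsilon$-*far* if they differ on more than an $\epsilon$ fraction of inputs, and $\epsilon$-*close* otherwise.

The string $x^{\oplus S}$ is $x$ with the bits in $S$ negated, and $w_U$ is the restriction of $w$ to $U\subseteq[n]$. The norm $\|\cdot\|$ is Euclidean, logarithms are base 2, and $\kappa=\sqrt{2/\pi}$.

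**Fourier analysis.** We write $f=\sum_T\hat f(T)\prod_{i\in T}x_i$ and $\vec f=(\hat f(1),\dots,\hat f(n))$. By Parseval's identity, Boolean functions have $\|\vec f\|\le1$, and $\|\vec f-\vec g\|\le2\sqrt\delta$ if $f$ and $g$ are $\delta$-close. Let $\mathrm{Inf}_M(f)=\sum_{T\cap M\ne\emptyset}\hat f(T)^2$, which is subadditive in $M$. For $S\subseteq M$,
$$\Pr_x[f(x)\ne f(x^{\oplus S})]=\sum_{|T\cap S|\text{ odd}}\hat f(T)^2\le \mathrm{Inf}_M(f).\tag{1}$$
The average of the left side over all $S\subseteq M$ is $\mathrm{Inf}_M(f)/2$. Taking $S=\{i\}$ shows that $\mathrm{Inf}_M(f)\ge|\hat f(i)|$ for $i\in M$.

**Probability bounds.** The first fact follows from the nonuniform Berry–Esseen theorem (see [11]). The second is the Littlewood–Offord bound of Erdős [3].

**Fact 1.** *For $v\neq0$ and $t\ge0$, we have $\Pr[|v\cdot x|\le t]=O((t+\|v\|_\infty)/\|v\|)$ and $\mathbf E|v\cdot x|=\kappa\|v\|\pm O(\|v\|_\infty)$.*

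**Fact 2.** *If at least $s$ entries of $u$ have magnitude at least 1, and $\theta\ge1$, then $\Pr[|u\cdot x|\le\theta]\le2\theta/\sqrt s$.*

**Fact 3** ([1]). *Let $\mathcal C$ have VC dimension at most $d$, where $d\geq 1$. Let $g$ be any Boolean function and let $0<\delta\le1/2$. For a uniform sample of size $O((d/\delta)\log(1/\delta))$, with probability at least $0.99$ every member of $\mathcal C$ that agrees with $g$ on the sample is $\delta$-close to $g$.*

The VC dimension is at most $\log|\mathcal C|$, and at most $r+1$ for halfspaces on $r$ variables.

**Discrepancy.** We use Spencer's theorem in its standard rounding form.

**Fact 4** ([13, 7]). *There is a constant $C_0$ such that for all $X\in\{-1,1\}^{q\times n}$ and $v\in[-1,1]^n$, some $w\in\{-1,1\}^n$ has $\|X(w-v)\|_\infty\le C_0\sqrt q$.*

To obtain this form, move $v$ along the kernel of $X$ until at most $q$ coordinates lie in $(-1,1)$. Every set of at most $q$ columns has discrepancy $O(\sqrt q)$ by [13], so these coordinates can be rounded with error $O(\sqrt q)$ by [7].

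**Weights and Fourier coefficients.** The next fact goes back to [8]. It is Theorem 1.4 of [6] applied to the indicator of $v\cdot x<0$, whose mean lies in $[1/4,1/2]$.

**Fact 5.** *If $\|v\|=1$ and $h=\mathrm{sgn}(v\cdot x)$, then $\|\vec h\|_\infty=\Theta(\|v\|_\infty)$.*

We need the following consequence. Similar statements appear in [8].

**Lemma 1.** *Let $\|v\|=1$ and $h=\mathrm{sgn}(v\cdot x)$. If $\|v\|_\infty\le\tau$ or $\|\vec h\|_\infty\le\tau$, then $\|\vec h\|\ge\kappa-O(\tau)$ and $\|\vec h-\kappa v\|=O(\sqrt\tau)$.*

*Proof.* By Fact 5 both maximum norms are $O(\tau)$. Fact 1 gives $\|\vec h\|\ge\vec h\cdot v=\mathbf E|v\cdot x|\ge\kappa-O(\tau)$. It also gives
$$\|\vec h\|^2=\mathbf E[h(x)(\vec h\cdot x)]\le\kappa\|\vec h\|+O(\tau)\le\tfrac12(\kappa^2+\|\vec h\|^2)+O(\tau),$$
so $\|\vec h\|^2\le\kappa^2+O(\tau)$. Now expand $\|\vec h-\kappa v\|^2$. □

## 3 Lower Bounds for Testing with One-Sided Error

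**Theorem 1.** *Consider a nonadaptive one-sided $\epsilon$-tester for $\mathcal H_W$ that makes $q$ queries.*

- *If $0\notin W$ and $\epsilon<1/2$ is fixed, then $q=\Omega(n^{2/3})$.*
- *If $0\in W$ and $\epsilon\le2^{-3B-4}$, then $q=\Omega(n/\log n)$.*

We define a distribution $D_{NO}$ over functions. If $0\notin W$, a draw is the dictator $x_i$ for a uniform $i\in[n]$. If $0\in W$, let $d=\lfloor3B\rfloor+2$ and
$$h(y)=\mathrm{sgn}\big((d-2)y_1+y_2+\dots+y_d\big).$$
A draw is then $h(x_{i_1},\dots,x_{i_d})$ for uniformly random distinct indices $i_1,\dots,i_d$.

These functions are far from the class, but a small query set is unlikely to contain a proof of this.

**Lemma 2.** *Every function in the support of $D_{NO}$ has distance at least $1/2-B/\sqrt{n-1}$ from $\mathcal H_W$ if $0\notin W$, and is $2^{-d-2}$-far from $\mathcal H_W$ if $0\in W$.*

**Lemma 3.** *Fix $q$ query strings and draw $f$ from $D_{NO}$. The probability that no member of $\mathcal H_W$ agrees with $f$ on all of them is $O(q^{3/2}/n)$ if $0\notin W$, and $O((q\log n)/n)$ if $0\in W$.*

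The lemmas imply Theorem 1. Since $\mathcal H_W$ is finite, for almost every setting of its coins the tester accepts all of $\mathcal H_W$. It then also accepts any $f$ that agrees with a member of $\mathcal H_W$ on the queries. So Lemma 3 bounds its probability of rejecting a draw from $D_{NO}$. By Lemma 2, that probability must be at least $2/3$ for large $n$.

### 3.1 Proof of Lemma 2.

Suppose $0\notin W$ and $w\in W^n$. The correlation of $\mathrm{sgn}(w\cdot x)$ with $x_i$ is at most $\Pr[|\sum_{j\ne i}w_jx_j|\le B]$. By Fact 2 this is at most $2B/\sqrt{n-1}$, which gives the first claim.

Suppose $0\in W$ and that $\mathrm{sgn}(w\cdot x)\in\mathcal H_W$ is $2^{-d-2}$-close to $h(x_{i_1},\dots,x_{i_d})$. Then at least $3/4$ of the assignments to the other variables restrict it to exactly $h$. In particular some assignment and its negation both do. With $u=(w_{i_1},\dots,w_{i_d})$, this gives a number $t$ such that
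$$\mathrm{sgn}(u\cdot y+t)=\mathrm{sgn}(u\cdot y-t)=h(y)\quad\text{for all }y.$$
Hence $h(y)=\mathrm{sgn}(u\cdot y)$.

Now $h(1,-1,\dots,-1)=-1$, and changing any $-1$ to $1$ makes the value $1$. So for each $l\ge2$,
$$u_1<u_2+\dots+u_d\le u_1+2u_l.$$
It follows that $u_l>0$, hence $u_l\ge1$, for all $l\geq 2$. The same inequality then gives $d-1\le3B$, contrary to the choice of $d$. □

### 3.2 Proof of Lemma 3.

Let $X$ be the $q\times n$ matrix whose rows are the queries, and let $X_1,\dots,X_n$ be its columns.

**Case 1: $0\notin W$.** Let $V$ be the row space of $X$, with the $\ell_1$ norm. We first show that few coordinates can carry a large share of the norm of a vector in $V$. This argument is familiar from $\ell_1$ regression (see [2]).

By Auerbach's lemma, $V$ has a basis $u^1,\dots,u^r$, with $r\le q$ and $\|u^l\|_1=1$, in which every coefficient of every $u\in V$ has magnitude at most $\|u\|_1$. Put $s_i=\sum_l|u^l_i|$. Then
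$$|u_i|\le s_i\|u\|_1\ \text{ for all }u\in V,\qquad\text{and}\qquad\sum_is_i\le q.$$
Let $K=C_0\sqrt q+1$. All but at most $Kq=O(q^{3/2})$ indices $i$ have $s_i\le1/K$. Fix such an $i$.

The functional $u\mapsto Ku_i$ has norm at most 1 on $V$. By the Hahn–Banach theorem there is a $v\in[-1,1]^n$ with $v\cdot u=Ku_i$ for all $u\in V$. Fact 4 now gives $w\in\{-1,1\}^n\subseteq W^n$ such that every query $x$ satisfies
$$|w\cdot x-Kx_i|\le C_0\sqrt q<K.$$
Thus $\mathrm{sgn}(w\cdot x)=x_i$ on all the queries.

**Case 2: $0\in W$.** Call $E\subseteq[n]$ *dissociated* if no nontrivial $\{-1,0,1\}$-combination of the columns indexed by $E$ vanishes. These columns then have $2^{|E|}$ distinct subset sums in $\{-n,\dots,n\}^q$, so $|E|\le q\log(2n+1)$.

For $t=1,\dots,2d-3$, let $E_t$ be a maximal dissociated subset of $[n]\setminus(E_1\cup\dots\cup E_{t-1})$. Except with probability $O((q\log n)/n)$, none of $i_1,\dots,i_d$ lies in any $E_t$. In that case maximality shows that each $X_{i_l}$ is a $\{-1,0,1\}$-combination of the columns in $E_t$, for every $t$.

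The vector $(d-2)X_{i_1}+X_{i_2}+\dots+X_{i_d}$ is a sum of $2d-3$ columns. Express the $t$-th summand using $E_t$. Since the sets $E_t$ are disjoint, the sum equals $Xw$ for some $w\in\{-1,0,1\}^n\subseteq W^n$. Then $\mathrm{sgn}(w\cdot x)$ agrees with $f$ on all the queries. □

## 4 A Matching Algorithm for Testing $W$-Weight Halfspaces

**Theorem 2.** *For all $n\ge2$ and $0<\epsilon<1/2$, the class $\mathcal H_W$ has a nonadaptive one-sided $\epsilon$-tester. It makes $n^{2/3}\cdot\mathrm{poly}(1/\epsilon)$ queries if $0\notin W$, and $(n/\log n)\cdot\mathrm{poly}(1/\epsilon)$ queries if $0\in W$.*

Call $w\in W^n$ a *survivor* if $\mathrm{sgn}(w\cdot x)=f(x)$ for every queried $x$. The algorithm rejects exactly when there is no survivor, so its error is one-sided. Each subroutine below only specifies queries, and does so without looking at any answers. Additional queries can only remove survivors, so we may analyze the subroutines separately.

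Let $\gamma=c_0\epsilon^{12}$, where $c_0>0$ is a sufficiently small constant depending on $W$. We assume $n\ge\gamma^{-1000}$. For smaller $n$, Fact 3 applied to $\mathcal H_W$ already gives a tester with $\mathrm{poly}(1/\epsilon)$ queries.

Our main tool, in Section 4.1, uses a large degree-1 coefficient to force weights of every survivor to be zero. It requires $f$ to be insensitive to small perturbations, which Section 4.2 enforces. Section 4.3 treats functions with little mass on large degree-1 coefficients, and Section 4.4 assembles the algorithm.

### 4.1 Forcing Weights to Be Zero.

We begin with a set system of large discrepancy.

**Lemma 4.** *Let $\theta\ge1$ and $m\ge s\ge128\theta^2$. There is a list $A$ of $O\big(m/\log\frac{s}{64\theta^2}\big)$ strings in $\{-1,1\}^m$ with the following property. For every $u\in W^m$ with at least $s$ nonzero entries, at least a quarter of the $a\in A$ have $u\cdot a>\theta$, and at least a quarter have $u\cdot a<-\theta$.*

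*Proof.* Draw $N$ uniform strings. For a fixed $u$, Fact 2 shows that the probability that at least half of them have $|u\cdot a|\le\theta$ is at most
$$2^N(2\theta/\sqrt s)^{N/2}=(64\theta^2/s)^{N/4}.$$
This is less than $|W|^{-m}$ once $N>4m\log|W|/\log\frac{s}{64\theta^2}$. So some choice of strings works for all $u$. Let $A$ consist of these strings and their negations. □

The following subroutine takes a number $\lambda\in(0,1]$, a family $\mathcal L$ of *blocks* $L\subseteq[n]$ of size at most $k$, and a family $\mathcal M$ of $m$-element subsets of $[n]$. It also takes an integer $s$ with $m\ge s\ge128\theta^2$, where $\theta=2Bk$. Let $A$ be the list from Lemma 4. We write $x^{M,a}$ for $x$ with its bits in $M$ multiplied coordinatewise by $a$.

> **Boundary-Test$(\lambda,\mathcal L,\mathcal M,s)$.** Repeat $\lceil10/\lambda\rceil$ times:
> 1. Draw a uniform $x$. For each $L\in\mathcal L$, let $y_L=x^{\oplus S}$ for a uniform $S\subseteq L$. Query $x$ and every $y_L$.
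> 2. For each $M\in\mathcal M$, query $x^{\oplus M}$, every $y_L^{\oplus M}$, and $x^{M,a}$ for every $a\in A$.

For nonempty $\mathcal M$, the number of queries is
$$O\big(\lambda^{-1}|\mathcal M|(|\mathcal L|+|A|)\big).\tag{2}$$

**Lemma 5.** *Suppose some block contains an $i$ with $|\hat f(i)|\ge\lambda$. For each $M\in\mathcal M$ there is an event, "$M$ is spoiled," of probability $O(\mathrm{Inf}_M(f)/\lambda)$, such that the following holds with probability at least $0.99$: every survivor has fewer than $s$ nonzero weights in every unspoiled $M$.*

*Proof.* Fix such a block $L$ and write $y=y_L$. Say that $M$ is spoiled if one of the following happens in some repetition:

- $f(x^{\oplus M})\ne f(x)$;
- $f(y^{\oplus M})\ne f(y)$;
- at least a quarter of the $a\in A$ have $f(x^{M,a})\ne f(x)$.

Both $x$ and $y$ are uniform. By (1) and Markov's inequality, each repetition spoils $M$ with probability at most $6\,\mathrm{Inf}_M(f)$.

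In each repetition $\Pr[f(x)\ne f(y)]=\mathrm{Inf}_L(f)/2\ge\lambda/2$. So with probability at least $1-e^{-5}>0.99$, some repetition has $f(x)\ne f(y)$. Consider that repetition, a survivor $w$, and an unspoiled $M$.

The numbers $w\cdot x$ and $w\cdot y$ have different signs and differ by at most $2Bk=\theta$. Hence $|w\cdot x|\le\theta$. As $M$ is unspoiled, we also have $f(x^{\oplus M})\ne f(y^{\oplus M})$, and hence $|w\cdot x^{\oplus M}|\le\theta$. Averaging gives
$$\Big|\sum_{j\notin M}w_jx_j\Big|\le\theta .$$
Let $u=(w_jx_j)_{j\in M}$, which lies in $W^m$ because $W=-W$. Then $|w\cdot x^{M,a}-u\cdot a|\le\theta$ for all $a$. If $u$ had at least $s$ nonzero entries, Lemma 4 would show that $f(x^{M,a})$ takes each of its two values on at least a quarter of $A$. Then $M$ would be spoiled. □

### 4.2 Rejecting Noise-Sensitive Functions.

For $v\in\{-1,0,1\}^n$, let $x[v]$ be $x$ with $x_i$ replaced by $v_i$ wherever $v_i\ne0$. To *probe $v$ with $t$ trials* is to query $x[v]$ and $x[-v]$ for $t$ independent uniform strings $x$. A trial with $f(x[v])>f(x[-v])$ shows that every survivor has $w\cdot v>0$. The reverse inequality shows that every survivor has $w\cdot v<0$.

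Let $P(v)=\Pr_x[f(x[v])>f(x[-v])]$. Expanding $f$ gives
$$D(v):=P(v)-P(-v)=\sum_{T\subseteq\mathrm{supp}(v),\ |T|\text{ odd}}\hat f(T)\prod_{i\in T}v_i.\tag{3}$$

Call $f$ *stable* if for every $m\in[n]$, a uniform $m$-element set $M$ has $\mathbf E[\mathrm{Inf}_M(f)]\le12\sqrt{m/n}$. Define a distribution $\mathcal V_m$ on $\{-1,0,1\}^n$ by choosing a uniform $m$-element set $M$, a uniform support $S\subseteq M$, and uniform signs on $S$. Let $J=\lceil\log(2\sqrt n)\rceil$.

> **Noise-Test.** For each $m\in\{1,2,4,\dots\}$ with $m\le n$ and each $j\in[J]$, draw $\lceil24J\sqrt n/2^j\rceil$ vectors from $\mathcal V_m$. Probe each with $7\cdot2^j$ trials.

**Lemma 6.** *Noise-Test makes $O(\sqrt n\log^3n)$ queries. If $f$ is not stable, then with probability at least $0.99$ it leaves no survivor.*

*Proof.* The query bound is immediate. A uniform $m'$-element set is the union of two uniformly distributed $m$-element sets, where $m$ is the largest power of two not exceeding $m'$. So if $f$ is not stable, subadditivity gives a power of two $m$ with $\mathbf E[\mathrm{Inf}_M(f)]>6\sqrt{m/n}$.

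Draw $v$ from $\mathcal V_m$. Then $\mathbf E[P(v)+P(-v)]=\mathbf E[\mathrm{Inf}_M(f)]/2>3\sqrt{m/n}$. By (3) and orthogonality,
$$\mathbf E[D(v)^2]=\sum_{|T|\text{ odd}}\hat f(T)^2\Pr[T\subseteq S]\le m/n.$$
Hence $Z=\min\{P(v),P(-v)\}=\frac12(P(v)+P(-v)-|D(v)|)$ has $\mathbf E[Z]>1/\sqrt n$.

Since $\mathbf E[Z]\le2^{-J}+\sum_{j\in[J]}2^{1-j}\Pr[Z>2^{-j}]$, some $j$ has $\Pr[Z>2^{-j}]\ge2^j/(4J\sqrt n)$. For this $j$, the test draws a $v$ with $Z>2^{-j}$ except with probability $e^{-6}$. Probing it shows both $w\cdot v>0$ and $w\cdot v<0$ except with probability $2e^{-7}$. □

### 4.3 Functions with Small Fourier Coefficients.

The next subroutine checks that $\|\vec f\|$ is nearly $\kappa$. It randomly identifies variables, an operation that preserves halfspaces. Let $r=\lceil\gamma^{-2}\rceil$.

> **Merge-Test.**
> 1. Query $\pm x$ and $\pm x^{\oplus\{1\}}$ for a uniform $x$.
> 2. Draw uniform $\pi:[n]\to[r]$ and $\xi\in\{-1,1\}^n$. Define $g(y)=f(\xi_1y_{\pi(1)},\dots,\xi_ny_{\pi(n)})$.
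> 3. Query $g$ on a sample as in Fact 3, for halfspaces on $r$ variables and $\delta=\gamma^2$.

This makes $\mathrm{poly}(1/\epsilon)$ queries.

**Lemma 7.** *Let $f$ be $\epsilon$-far from $\mathcal H_W$, with $\|\vec f\|_\infty\le\gamma$. Either Merge-Test leaves no survivor with probability at least $0.9$, or*
$$\|\vec f\|\ge\kappa-O(\sqrt\gamma).\tag{4}$$

*Proof.* Suppose first that $\Pr[f=-1]<\epsilon/20$. Then $0\notin W$, since otherwise the constant $1$ would be in $\mathcal H_W$. With probability at least $0.9$ all four answers in Step 1 are $1$. A survivor would then have $w\cdot x=w\cdot x^{\oplus\{1\}}=0$, hence $w_1=0$, which is impossible. So assume $\Pr[f=-1]\ge\epsilon/20$.

We have
$$g(y)=\sum_T\hat f(T)\prod_{i\in T}\xi_i\prod_{i\in T}y_{\pi(i)}.$$
Let $\mu=(y_1+\dots+y_r)/r$, so that $\mathbf E_\pi\prod_{i\in T}y_{\pi(i)}=\mu^{|T|}$. For $T\neq\emptyset$, the monomial $\prod_{i\in T}y_{\pi(i)}$ reduces to the constant 1 with probability $\mathbf E_y[\mu^{|T|}]\le1/r$. For $|T|\ge2$, it reduces to a single variable with probability
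$$\sum_j\mathbf E_y[y_j\mu^{|T|}]=r\,\mathbf E_y[\mu^{|T|+1}]\le r\,\mathbf E_y[\mu^4]\le3/r.$$

Put $\beta_j=\sum_{i:\pi(i)=j}\xi_i\hat f(i)$. Orthogonality in $\xi$ gives
$$\mathbf E\big[(\hat g(\emptyset)-\hat f(\emptyset))^2\big]\le1/r,\qquad \mathbf E\|\vec g-\beta\|^2\le3/r.$$
Direct expansion gives
$$\mathbf E\big[(\|\beta\|^2-\|\vec f\|^2)^2\big]\le2/r,\qquad\mathbf E\sum_j\beta_j^4\le\sum_i\hat f(i)^4+3/r\le\gamma^2+3/r.$$
With probability at least $0.95$, all four of these random quantities are $O(\gamma^2)$ and the conclusion of Fact 3 holds. It suffices to derive (4) from one such outcome that has a survivor $w$.

Let $v_j=\sum_{i:\pi(i)=j}\xi_iw_i$ and $h=\mathrm{sgn}(v\cdot y)$. Then $h$ agrees with $g$ on the sample, so it is $\gamma^2$-close to $g$. Since $\Pr[g=-1]\ge\epsilon/20-O(\gamma)>\gamma^2$, we have $v\ne0$. Also $\|\vec h-\beta\|=O(\gamma)$, and so $\|\vec h\|_\infty=O(\sqrt\gamma)$. Lemma 1 gives $\|\vec h\|\ge\kappa-O(\sqrt\gamma)$. The same bound follows for $\|\beta\|$, and then for $\|\vec f\|$. □

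We next check that $\vec f$ is nearly proportional to a vector in $W^n$. A random set of coordinates suffices for this, simultaneously for all relevant constants of proportionality. For $c>0$ let $\psi_c(t)=\min_{\omega\in W}(t-c\omega)^2$. Call $c$ *admissible* if $0\in W$ or $c\le2/\sqrt n$.

**Lemma 8.** *Let $a\in\mathbf R^n$ have $\|a\|\le1$ and $\|a\|_\infty\le2\lambda$. If $U$ is a uniform subset of $[n]$ of size $pn$, then*
$$\mathbf E\sup_{c\text{ admissible}}\Big|\frac1p\sum_{i\in U}\psi_c(a_i)-\sum_{i=1}^n\psi_c(a_i)\Big|\le\frac{12\lambda}{\sqrt p}.$$

*Proof.* Let $N(t)$ and $N_U(t)$ count the indices with $|a_i|>t$ in $[n]$ and in $U$, respectively. The function $\psi_c$ is even and locally Lipschitz. Write $\psi_c(a_i)=\psi_c(0)+\int_0^{|a_i|}\psi_c'(t)\,dt$. The terms $\psi_c(0)$ cancel, so the difference in the lemma equals
$$\int_0^{2\lambda}\psi_c'(t)\big(N_U(t)/p-N(t)\big)\,dt.$$
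For admissible $c$ we have $|\psi_c'(t)|\le2\sqrt{\psi_c(t)}\le2(t+2/\sqrt n)$ almost everywhere. The variance of $N_U(t)$ is at most $pN(t)$, so $\mathbf E|N_U(t)/p-N(t)|\le\sqrt{N(t)/p}$. Finally $N(t)\le\min\{n,t^{-2}\}$, so $(t+2/\sqrt n)\sqrt{N(t)}\le3$. Integrating proves the lemma. □

For $n^{-1/2}\le\lambda\le\gamma^2$, let $U_\lambda$ be a uniform subset of $[n]$ of size $\lceil\lambda^2n/\gamma^2\rceil$. Its density $p=|U_\lambda|/n$ satisfies
$$\lambda^2/\gamma^2\le p\le2\lambda^2/\gamma^2\le2\gamma^2.$$
The last subroutine takes such a $\lambda$ and an integer $z\ge1$. Here $C_1$ is a sufficiently large constant.

> **Ratio-Test$(\lambda,z)$.** Draw $\lceil C_1z(\log n)/\sqrt\gamma\rceil$ vectors with uniform signs on $U_\lambda$ and zeros elsewhere. Probe each with $\lceil3/\sqrt{\gamma p}\rceil$ trials.

This makes $O(z(\log n)/\lambda)$ queries. Call $f$ $\lambda$-*flat* if the set $H=\{i:|\hat f(i)|\ge2\lambda\}$ satisfies
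$$\sum_{i\in H}\hat f(i)^2\le\gamma^2\qquad\text{and}\qquad|H|\le\frac{\gamma^2}{200\lambda^2}.$$
For $\lambda\le\gamma^2$, a $\lambda$-flat function has $\|\vec f\|_\infty\le\gamma$, as Lemma 7 requires.

**Lemma 9.** *Let $n^{-1/2}\le\lambda\le\gamma^2$. Suppose $f$ is $\epsilon$-far from $\mathcal H_W$, is $\lambda$-flat, and satisfies (4). With probability at least $0.95$, Ratio-Test$(\lambda,z)$ leaves no survivor having at most $z$ nonzero weights in $U_\lambda$.*

*Proof.* Let $a$ be $\vec f$ with its entries in $H$ set to zero. Then $\|a\|\ge\kappa-O(\sqrt\gamma)\ge1/2$. Write $U=U_\lambda$ and $\sigma=\|a_U\|$. Each of the following holds with probability at least $0.99$:

- (a) $U\cap H=\emptyset$, because $p|H|\le1/100$.
- (b) $\sqrt p/3\le\sigma\le2\sqrt p$, because $\sigma^2/p$ has mean $\|a\|^2$ and variance at most $\sum_ia_i^4/p\le4\gamma^2$.
- (c) $\sum_{T\subseteq U,\,|T|\ge3}\hat f(T)^2\le100p^3$, by Markov's inequality.
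- (d) The supremum in Lemma 8 is $O(\gamma)$, again by Markov's inequality.

Fix a $U$ with these properties. Let $\bar a=a_U/\sigma$, a unit vector with $\|\bar a\|_\infty\le6\gamma$.

*What the probes show.* For uniform $v\in\{-1,1\}^U$, equation (3) and properties (a)–(c) give
$$\mathbf E[(D(v)/\sigma-\bar a\cdot v)^2]=O(p^2)=O(\gamma^4).$$
Call $v$ *clear* if $|\bar a\cdot v|\ge2\sqrt\gamma$ and $|D(v)/\sigma-\bar a\cdot v|\le\sqrt\gamma$. By Fact 1 and Markov's inequality, all but an $O(\sqrt\gamma)$ fraction of $v$ are clear.

If $v$ is clear, then $D(v)$ has the sign of $\bar a\cdot v$ and has magnitude at least $\sqrt{\gamma p}/3$. So with probability at least $1/2$, probing $v$ shows that every survivor has $(w_U\cdot v)(\bar a\cdot v)>0$.

Call $u\in W^U$ *bad* if at least a $\sqrt\gamma$ fraction of all $v$ are clear and have $(u\cdot v)(\bar a\cdot v)\le0$. Each probe independently rules out $w_U=u$ with probability at least $\sqrt\gamma/2$. There are $2^{O(z\log n)}$ vectors $u$ with at most $z$ nonzero entries. With probability at least $0.99$, all the bad ones among them are ruled out. It remains to show that every $u\in W^U$ is bad.

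*Recovering a weight vector.* Suppose $u$ is not bad. Then $\Pr_v[(u\cdot v)(\bar a\cdot v)\le0]=O(\sqrt\gamma)$. So $u\ne0$, and $h(v)=\mathrm{sgn}(u\cdot v)$ is $O(\sqrt\gamma)$-close to $\mathrm{sgn}(\bar a\cdot v)$. Applying Lemma 1 to the latter function, and then Parseval's identity, gives $\|\vec h-\kappa\bar a\|=O(\gamma^{1/4})$.

In particular $\|\vec h\|_\infty=O(\gamma^{1/4})$. Applying Lemma 1 to $h$ now gives
$$\big\|\bar a-u/\|u\|\big\|=O(\gamma^{1/8}).$$
Let $c=\sigma/\|u\|$. This is admissible, since $\|u\|\ge\sqrt{pn}$ when $0\notin W$. We have $\sum_{i\in U}\psi_c(a_i)\le\|a_U-cu\|^2=O(p\gamma^{1/4})$. By (d), some $w^*\in W^n$ therefore satisfies
$$\|a-cw^*\|^2=O(\gamma^{1/4}).\tag{5}$$

*Closeness to a halfspace.* We finish with the idea used in Theorem 5 of [9]. Let $G(x)=a\cdot x$. Then $|G|-fG\ge0$ everywhere, and by Fact 1,
$$\mathbf E[|G|-fG]\le\kappa\|a\|+O(\lambda)-\|a\|^2=O(\sqrt\gamma).\tag{6}$$
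Put $t=\gamma^{1/12}$. If $f(x)\ne\mathrm{sgn}(w^*\cdot x)$, then at least one of the following holds:
$$|G(x)|\le t,\qquad |G(x)|-f(x)G(x)\ge2t,\qquad |G(x)-c\,w^*\cdot x|\ge t.$$
By Fact 1, (6) and (5), these events have probabilities $O(t)$, $O(\sqrt\gamma/t)$ and $O(\gamma^{1/4}/t^2)$. Thus $f$ is $O(\gamma^{1/12})$-close to $\mathcal H_W$. For small enough $c_0$, this contradicts the assumption that $f$ is $\epsilon$-far. □

### 4.4 A Tester for $W$-Weight Halfspaces.

Let $\Lambda$ consist of those numbers $1,\frac12,\frac14,\dots$ that are at least $n^{-2/5}$ if $0\notin W$, and at least $n^{-0.03}$ if $0\in W$. Let $\lambda_*=\min\Lambda$. Our assumption on $n$ ensures $\lambda_*\le\gamma^2$. For $\lambda>\gamma^2$, define $U_\lambda=[n]$.

> **$W$-Weight Halfspace-Test** (inputs are $\epsilon$ and query access to $f$)
>
> 1. Run Noise-Test and Merge-Test.
> 2. If $0\notin W$:
>    - (a) For each $\lambda\in\Lambda$, set $k=\lceil\lambda^{2/3}n^{1/3}\rceil$, $m=s=\lceil128(2Bk)^2\rceil$ and $t_\lambda=\gamma^2\lambda^{-7/4}/30$. Draw a uniform set $V$ of $\min\{n,\lceil5n/t_\lambda\rceil\}$ indices, and cut it into a family $\mathcal L$ of $\lceil|V|/k\rceil$ blocks of size at most $k$. Draw a uniform $m$-element set $M$. Run Boundary-Test$(\lambda,\mathcal L,\{M\},s)$.
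>    - (b) Run Ratio-Test$(\lambda_*,|U_{\lambda_*}|)$.
> 3. If $0\in W$, set $k=\lceil n^{0.3}\rceil$, $s=\lceil n^{0.7}\rceil$, $m=\lceil n^{0.8}\rceil$ and $z=\lceil n^{0.95}\rceil$. Cut $[n]$ into a family $\mathcal L$ of $\lceil n/k\rceil$ blocks of size at most $k$.
>    - (a) For each $\lambda\in\Lambda$, draw $U_\lambda$ and split it at random into a family $\mathcal M$ of disjoint $m$-element sets, leaving fewer than $m$ indices over. Run Boundary-Test$(\lambda,\mathcal L,\mathcal M,s)$. If $\lambda\le\gamma^2$, also run Ratio-Test$(\lambda,z)$ with the same $U_\lambda$.
>    - (b) Query a sample as in Fact 3, with $\delta=\epsilon$, for the class of $W$-weight halfspaces with at most $z$ nonzero weights.
> 4. Accept if and only if there is a survivor.

*Proof (of Theorem 2).* The algorithm is nonadaptive and always accepts members of $\mathcal H_W$. Step 1 makes $O(\sqrt n\log^3n)+\mathrm{poly}(1/\epsilon)$ queries.

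Let $f$ be $\epsilon$-far from $\mathcal H_W$. We show that it is rejected with probability at least $0.9$, and we bound the cost of Steps 2 and 3. By Lemma 6 we may assume that $f$ is stable.

**Case 1: $0\notin W$.** Suppose that for some $\lambda\in\Lambda$, at least $t_\lambda$ indices have $|\hat f(i)|\ge\lambda$. Then $V$ contains one of them with probability at least $1-e^{-5}$, and in that event Lemma 5 applies. By stability, $M$ is spoiled with probability
$$O\big(\sqrt{m/n}/\lambda\big)=O(\lambda^{-1/3}n^{-1/6})=O(n^{-1/30}).$$
Every $w\in W^n$ has exactly $m=s$ nonzero weights in $M$. So with probability at least $0.9$ there is no survivor.

Suppose instead that there is no such $\lambda$. Grouping the coefficients by magnitude gives
$$\sum_{i:\,|\hat f(i)|\ge\lambda_*}\hat f(i)^2\le\sum_{\lambda\in\Lambda}4\lambda^2t_\lambda=\frac{4\gamma^2}{30}\sum_{\lambda\in\Lambda}\lambda^{1/4}\le\gamma^2.$$
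The first sum has fewer than $t_{\lambda_*}\le\gamma^2/(200\lambda_*^2)$ terms. Hence $f$ is $\lambda_*$-flat. By Lemmas 7 and 9, either Merge-Test or Step 2(b) leaves no survivor with probability at least $0.9$.

In Step 2(a) we have $|A|=O(m)=O(\lambda^{4/3}n^{2/3})$ and
$$|\mathcal L|=O\Big(1+\frac{n}{t_\lambda k}\Big)=O(1+\gamma^{-2}\lambda^{13/12}n^{2/3}).$$
By (2), scale $\lambda$ costs $O(\gamma^{-2}\lambda^{1/12}n^{2/3})$ queries. These costs form a geometric series with sum $O(\gamma^{-2}n^{2/3})$. Step 2(b) costs $O(\gamma^{-2}\lambda_*n\log n)=O(\gamma^{-2}n^{3/5}\log n)$. The total is $n^{2/3}\cdot\mathrm{poly}(1/\epsilon)$.

**Case 2: $0\in W$.** Let $\lambda$ be the largest member of $\Lambda$ that is at most $\|\vec f\|_\infty$, or $\lambda_*$ if there is none. In either case $\|\vec f\|_\infty<2\lambda$. We claim that with probability at least $0.98$, every survivor has at most $z$ nonzero weights in $U_\lambda$.

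If $\lambda=\lambda_*$, the claim holds because $|U_\lambda|\le8n^{0.94}/\gamma^2\le z$. Otherwise Lemma 5 applies, since the blocks cover $[n]$. Each $M\in\mathcal M$ is a uniformly distributed $m$-element set. By stability, the expected total size of the spoiled sets is
$$O\big(n\sqrt{m/n}/\lambda\big)=O(n^{0.93}),$$
so their total size is at most $z/2$ with probability at least $0.99$. When the conclusion of Lemma 5 holds, a survivor has at most $sn/m+m\le z/2$ nonzero weights in the rest of $U_\lambda$. This proves the claim.

If $\lambda>\gamma^2$, then $U_\lambda=[n]$. With probability at least $0.99$, Step 3(b) eliminates every $w$ with at most $z$ nonzero weights. If $\lambda\le\gamma^2$, then $f$ is $\lambda$-flat with $H=\emptyset$. By Lemmas 7 and 9, either Merge-Test leaves no survivor with probability at least $0.9$, or Ratio-Test$(\lambda,z)$ eliminates every $w$ with at most $z$ nonzero weights in $U_\lambda$ with probability at least $0.95$. Together with the claim, each alternative gives rejection with probability at least $0.9$.

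In Step 3(a) we have $s/\theta^2=\Theta(n^{0.1})$. So $|A|=O(m/\log n)$ by Lemma 4, and also $|\mathcal L|=O(m/\log n)$. By (2), the calls to Boundary-Test cost
$$\sum_{\lambda\in\Lambda}O\Big(\frac{|U_\lambda|}{\lambda\log n}\Big)=O\Big(\frac n{\log n}\Big)\cdot\Big(\sum_{\lambda>\gamma^2}\frac1\lambda+\sum_{\lambda\le\gamma^2}\frac\lambda{\gamma^2}\Big)=O\Big(\frac{n}{\gamma^2\log n}\Big).$$
The calls to Ratio-Test cost $O(n^{0.98}\log n)$ in total, and Step 3(b) costs $O(\epsilon^{-2}n^{0.95}\log n)$. The total is $(n/\log n)\cdot\mathrm{poly}(1/\epsilon)$. □

## 5 Conclusion

For every finite weight set $W=-W$ with a nonzero element and every sufficiently small constant $\epsilon$, nonadaptive one-sided testing of $W$-weight halfspaces takes $\Theta(n^{2/3})$ queries if $0\notin W$ and $\Theta(n/\log n)$ queries if $0\in W$.

We have not optimized the dependence on $\epsilon$, and we do not know whether these query bounds can be attained in polynomial time. Our lower bounds rely on the queries being fixed in advance, since the relevant variable of a dictator can be located in one round of $O(\log n)$ queries. It would be interesting to determine whether one-sided error still costs a polynomial factor when two or more rounds are allowed.

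## References

[1] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36:929–965, 1989.

[2] A. Dasgupta, P. Drineas, B. Harb, R. Kumar, and M. Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. *SIAM Journal on Computing*, 38:2060–2078, 2009.

[3] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 51:898–902, 1945.

[4] P. Erdős and A. Rényi. On two problems of information theory. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 8:229–243, 1963.

[5] O. Goldreich. Comments on [12]. https://www.wisdom.weizmann.ac.il/~oded/MC/120.html.

[6] N. Keller and O. Klein. Biased halfspaces, noise sensitivity, and local Chernoff inequalities. *Discrete Analysis*, 2019. arXiv:1710.07429.

[7] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7:151–160, 1986.

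[8] K. Matulef, R. O'Donnell, R. Rubinfeld, and R. Servedio. Testing halfspaces. *SIAM Journal on Computing*, 39:2004–2047, 2010.

[9] K. Matulef, R. O'Donnell, R. Rubinfeld, and R. Servedio. Testing ±1-weight halfspaces. In *Proc. APPROX–RANDOM*, 2009.

[10] Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

[11] V. V. Petrov. *Limit Theorems of Probability Theory*. Oxford University Press, 1995.

[12] D. Ron and R. Servedio. Exponentially improved algorithms and lower bounds for testing signed majorities. *Algorithmica*, 72:400–429, 2015.

[13] J. Spencer. Six standard deviations suffice. *Transactions of the AMS*, 289:679–706, 1985.
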